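\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pto}{\xrightarrow{\mathcal{P}}}
\newcommand{\dto}{\xrightarrow{\mathcal{L}}}
\newcommand{\est}{\tilde{\theta}_{\gamma}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Limit Theorem for Inequality Constrained Minimum Density Power Divergence Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Goswami and Mondal introduced an inequality restricted minimum density power divergence estimator for panel count data. Their main theorem asserts that its estimating equations have a consistent and asymptotically normal sequence of roots. This is correct when no constraint is active at the true parameter, but false in general: the multiplier term needs the opposite sign, and the limit is the projection of a normal vector onto a cone. We give a short proof of the corrected theorem for any number of active, possibly nonlinear, constraints. After a change of coordinates, one inequality yields the existence of a root, its rate of convergence and the limit law of every consistent sequence of roots. The same proof gives the normal law stated by Goswami and Mondal when the active constraints are imposed as equalities. Their condition on second derivatives of the constraints is not needed. An example in the panel count model shows that both corrections are necessary.
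\end{abstract}

\begin{highlights}
\item Obtains existence, rate and limit law from one inequality.
\item Covers every consistent sequence of roots under continuously differentiable constraints.
\item Corrects the stated theorem at boundary points and identifies where its normal law holds.
\end{highlights}

\end{frontmatter}

\section{Introduction}\label{sec1}

Panel count data record how many recurrent events a subject experiences between inspections; see Sun and Zhao \citep{sun}. Likelihood methods for such data are sensitive to outlying counts, and the density power divergence of Basu et al. \citep{basu98} provides a robust alternative. Basu et al. \citep{basu18} studied its minimization under equality constraints. To express that one type of event is more frequent than another, Goswami and Mondal \citep{gm} imposed inequality constraints instead. Their main theorem states that (a) the Karush--Kuhn--Tucker (KKT) system has a consistent sequence of roots, and (b) these roots are asymptotically normal. The proof follows Aitchison and Silvey \citep{as} and Hanson \citep{hanson} in eliminating the multipliers, and then inverts a $3\times3$ block matrix.

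That statement cannot be proved exactly as printed, because both parts can fail when a constraint is active. We prove it unchanged when no constraint is active, and in corrected form otherwise, with no additional hypotheses. The corrected limit law is not new. Projections of normal vectors onto cones go back to Chernoff \citep{chernoff}, and were established as limits of constrained estimators by Self and Liang \citep{sl}, Geyer \citep{geyer} and Andrews \citep{andrews}.

The usual proof of that law has four stages: consistency, a root-$m$ rate, replacement of the criterion by a quadratic, and replacement of the feasible set by a cone. Local minimizers need further care. Shapiro \citep{shapiro} showed that root-$m$ consistent ones are asymptotically equivalent when the feasible set is nearly convex. King and Rockafellar \citep{kr} work with the first order conditions, through the sensitivity theory of generalized equations. Among recent treatments, Davis et al. \citep{ddj} give a short proof for such equations, but assume that nearby roots exist and that the solution map is smooth, which excludes our boundary case. Brunel \citep{brunel} requires a convex loss and a convex feasible set. Lee et al. \citep{lee} describe the limit explicitly for affine constraints, starting from the outcome of the first three stages.

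In this paper, we straighten the constraints first, so that the feasible set is locally a cone. We then compare a candidate point with the projected Newton step by one inequality, which needs no rate of convergence as input. Applied to a minimizer over a small ball, it proves (a). Applied to an arbitrary consistent root, it proves (b). There is no separate rate argument, approximation of sets, argmax theorem, bound on the multipliers or block inversion, and the KKT theorem is not invoked. Beyond calculus and the classical limit theorems of probability, we use only the inverse function theorem and the basic properties of projection onto a convex cone.

The individual devices are classical. The change of coordinates is the reduction to a cone used in optimization; see Bonnans and Shapiro \citep{bs}. Adding two variational inequalities is the standard stability argument in Kinderlehrer and Stampacchia \citep{ks}, and the comparison of local minimizers in \citep{shapiro} is its closest statistical relative. Seeking a root in a small ball goes back to Cram\'er \citep{cramer}. Our contribution is to arrange them so that one estimate proves the whole theorem, and to correct the statement in \citep{gm}.

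Section \ref{sec2} recalls the model and Section \ref{sec3} the divergence criterion. Section \ref{sec4} states the theorem, Section \ref{sec5} gives the counterexample, and Section \ref{sec6} concludes. The proof is in the appendices.

\section{Model Description}\label{sec2}

Each of $m$ independent subjects is inspected at times $0\le\tau_0<\dots<\tau_k$ for events of two types. Subject $i$ has an exponential frailty $Z_i$ with rate $\zeta$. Given $Z_i$, the counts $N_{ijl}$ of type $j$ in $(\tau_{l-1},\tau_l]$ are independent Poisson variables with means $Z_i\mu_{jl}$, where $\mu_{jl}=a_j(\tau_l^{b_j}-\tau_{l-1}^{b_j})$ and $a_j,b_j>0$. Integrating out the frailty, the vector $N_i=(N_{ijl})_{j,l}$ has mass function
\begin{equation}\label{eq:pmf}
f_\theta(n)=\pi_0\,|n|!\prod_{j,l}\frac{\pi_{jl}^{n_{jl}}}{n_{jl}!},\qquad
\pi_0=\frac{\zeta}{\zeta+\mu},\qquad \pi_{jl}=\frac{\mu_{jl}}{\zeta+\mu},
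\end{equation}
where $|n|=\sum n_{jl}$ and $\mu=\sum\mu_{jl}$. (Equation (2) of \citep{gm} omits one factor $(\zeta+\mu)^{-1}$.) Multiplying $\zeta,a_1,a_2$ by a common constant leaves \eqref{eq:pmf} unchanged, so condition (R4) below fails if all five parameters are free. In this model we therefore fix $\zeta$ and put $\theta=(a_1,b_1,a_2,b_2)^T$.

The form \eqref{eq:pmf} is used only in Section \ref{sec5}. Elsewhere, $\{f_\theta:\theta\in\Theta\subset\R^p\}$ is any family of mass functions on a countable set, and $N_1,\dots,N_m$ are independent with mass function $f_{\theta_0}$. In particular, every function of the sample is measurable.

\section{Minimum Density Power Divergence Estimator}\label{sec3}

For a fixed $\gamma>0$, the estimator of Basu et al. \citep{basu98} minimizes
\[
g_m(\theta)=\frac{1}{m(1+\gamma)}\sum_{i=1}^m V_\theta(N_i),\qquad
V_\theta(N)=\sum_n f_\theta^{1+\gamma}(n)-\Big(1+\frac1\gamma\Big)f_\theta^\gamma(N).
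\]
Let $u=\nabla_\theta\log f_\theta$. With all terms evaluated at $\theta_0$, define
\[
J=\sum_n uu^Tf^{1+\gamma},\qquad \xi=\sum_n uf^{1+\gamma},\qquad
K=\sum_n uu^Tf^{1+2\gamma}-\xi\xi^T .
\]
Thus $K$ is the covariance matrix of $u(N_1)f^\gamma(N_1)$. As in \citep{gm}, these quantities are understood to be finite.

\section{Restricted Minimum Density Power Divergence Estimator}\label{sec4}

Let $h:\R^p\to\R^r$ be continuously differentiable, and let the $p\times r$ matrix $H(\theta)=\partial h^T(\theta)/\partial\theta$ have rank $r$. The restricted problem is to minimize $g_m$ subject to $h(\theta)\ge0$. Its KKT system is
\begin{gather}
\nabla g_m(\theta)=H(\theta)\lambda,\qquad h(\theta)\ge0,\qquad
\lambda_jh_j(\theta)=0\quad(1\le j\le r),\label{eq:kkt}\\
\lambda\ge0.\label{eq:sign}
\end{gather}
Up to a positive rescaling of $\lambda$, this is system (10)--(13) of \citep{gm}, except that the first equation is printed there as $\nabla g_m+H\lambda=0$. Together with $h\ge0$ and $\lambda\ge0$, that sign describes a maximum.

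Suppose $h(\theta_0)\ge0$, and order the constraints so that exactly the first $s$ vanish at $\theta_0$. These are the \emph{active} constraints. Write $h^{(s)}=(h_1,\dots,h_s)^T$, let $H_s(\theta)$ consist of the first $s$ columns of $H(\theta)$, and put $H_s=H_s(\theta_0)$. The \emph{equality system} consists of \eqref{eq:kkt} and, in place of \eqref{eq:sign}, the condition $h^{(s)}(\theta)=0$. A \emph{consistent sequence of roots} of either system is a sequence $\est=\tilde\theta_{m,\gamma}\pto\theta_0$ that solves it, for some $\lambda$, with probability tending to one.

\subsection*{4.1. Asymptotic Properties}

We use the regularity conditions of \citep{gm}.
\begin{itemize}
\item[\textbf{(R1)}] The support $\mathcal S$ of $f_\theta$ does not depend on $\theta$.
\item[\textbf{(R2)}] On an open set $\omega\subset\Theta$ containing $\theta_0$, the map $\theta\mapsto f_\theta(n)$ is three times continuously differentiable for each $n\in\mathcal S$.
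\item[\textbf{(R3)}] The sums $\sum_n f_\theta^{1+\gamma}(n)$ and $\sum_n f_\theta^\gamma(n)f_{\theta_0}(n)$ may be differentiated three times, term by term.
\item[\textbf{(R4)}] $J$ is positive definite.
\item[\textbf{(R5)}] On $\omega$, all third order partial derivatives of $V_\theta(n)$ are bounded in absolute value by a function $M(n)$ with $E\,M(N_1)<\infty$.
\end{itemize}
Their additional condition (A), that $h$ has bounded second derivatives, is not required.

Let $\Pi w$ be the point nearest to $w$, in the norm $\|x\|_J=(x^TJx)^{1/2}$, of the cone
\[
C=\{x\in\R^p:H_s^Tx\ge0\}.
\]
Put $w_m=-J^{-1}\nabla g_m(\theta_0)$, and let $W\sim N(0,J^{-1}KJ^{-1})$. The limit asserted in \citep{gm} is $N(0,\Sigma_\gamma)$, where
\[
\Sigma_\gamma=L^TKL,\qquad L=-\big[J^{-1}+J^{-1}H_sP^{-1}H_s^TJ^{-1}\big],\qquad P=-H_s^TJ^{-1}H_s .
\]
When $s=0$, terms involving $H_s$ are absent, so $C=\R^p$ and $L=-J^{-1}$.

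\begin{theorem}
Assume that $h(\theta_0)\ge0$ and that \textup{(R1)--(R5)} hold.
\begin{itemize}
\item[\textbf{a)}] The system \eqref{eq:kkt}--\eqref{eq:sign} has a consistent sequence of roots, which can be chosen to be local minimizers of the restricted problem with probability tending to one. Every consistent sequence of local minimizers is a consistent sequence of roots.
\item[\textbf{b)}] Every consistent sequence of roots of \eqref{eq:kkt}--\eqref{eq:sign} satisfies
\[
\sqrt m\,(\est-\theta_0)=\Pi(\sqrt m\,w_m)+o_p(1)\dto\Pi W .
\]
If $s=0$, the limit is $N(0,\Sigma_\gamma)$. If $s\ge1$ and $K$ is nonsingular, it is not normal.
\item[\textbf{c)}] For every $s$, the equality system has a consistent sequence of roots, and every such sequence satisfies $\sqrt m\,(\est-\theta_0)\dto N(0,\Sigma_\gamma)$.
\end{itemize}
\end{theorem}

\noindent The three parts are proved in Appendices A, B and C.

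When $s=0$, all multipliers vanish near $\theta_0$ and their sign is immaterial, so (a) and (b) contain the theorem of \citep{gm} as printed. When $s\ge1$, part (c) explains its covariance formula. The derivation in \citep{gm} treats the active constraints as equalities at the estimator, in its equation (B.5), and does not verify the sign condition listed there as (A.13). As in \citep{gm}, the theorem concerns consistent roots. It applies to the global minimizer whenever that minimizer is consistent.

\section{A Counterexample in the Panel Count Model}\label{sec5}

Take model \eqref{eq:pmf} with $\zeta$ fixed, $k\ge2$ and $\Theta=(0,\infty)^4$. Use the constraints of \citep{gm}, namely $h(\theta)=(b_1-b_2,\ a_1-a_2)^T$, and let $\theta_0$ satisfy $b_1=b_2$ and $a_1>a_2$. Then $s=1$ and $H_s=e:=(0,1,0,-1)^T$.

\subsection*{5.1. Regularity Conditions}

Condition (A) holds because $h$ is linear. By the multinomial theorem, on a small ball $\omega$ about $\theta_0$ we have $f_\theta(n)\le(1-\pi_0)^{|n|}\le\rho^{|n|}$ for some $\rho<1$. The derivatives of $\log f_\theta(n)$ are affine in $n$. Hence the derivatives of $f_\theta^\gamma$ and $f_\theta^{1+\gamma}$ up to order three are $O((1+|n|)^3\rho^{\gamma|n|})$, uniformly on $\omega$. This gives (R1)--(R3), (R5) and the finiteness of $J$, $\xi$ and $K$.

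Next, $J$ and $K$ are positive definite. If $v^TJv=0$, then $v^Tu\equiv0$. If $v^TKv=0$, then $v^Tu(n)f^\gamma(n)$ is constant and tends to zero as $|n|\to\infty$, so again $v^Tu\equiv0$. Writing $\partial_v$ for the derivative along $v$, we have
\[
v^Tu(n)=\partial_v\log\pi_0+\sum_{j,l}n_{jl}\,\partial_v\log\pi_{jl}.
\]
All coefficients therefore vanish, and $\mu_{jl}=\zeta\pi_{jl}/\pi_0$ gives $\partial_v\mu_{jl}=0$. Let $(\alpha,\beta)$ be the components of $v$ corresponding to $(a_j,b_j)$. The function $\partial_v(a_jt^{b_j})=t^{b_j}(\alpha+a_j\beta\log t)$, extended continuously to $t=0$, then takes the same value at $\tau_0,\tau_1,\tau_2$. By Rolle's theorem, $b_j\alpha+a_j\beta+a_jb_j\beta\log t$ has two positive zeros. Thus $\beta=\alpha=0$ for both $j$, and $v=0$.

\subsection*{5.2. Necessity of the Two Corrections}

\emph{The limit law.} Here $C$ is a half-space, so part (b) gives
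\[
\sqrt m\,(\tilde b_1-\tilde b_2)\dto e^T\Pi W=\max(e^TW,0),
\]
which is positive with probability $1/2$. Since $Le=0$, the law $N(0,\Sigma_\gamma)$ would make this limit zero. The global minimizer cannot have the limit $N(0,\Sigma_\gamma)$ either, for it would then be consistent and parts (a) and (b) would apply to it.

\emph{The sign.} Suppose the system with $\nabla g_m+H\lambda=0$ had consistent roots $\theta_0+x_m$. With probability tending to one,
\[
\nabla g_m(\theta_0+x_m)=-\lambda_me,\qquad \lambda_m\ge0,\qquad e^Tx_m\ge0,\qquad \lambda_me^Tx_m=0 .
\]
Expansion \eqref{eq:exp} below, in which now $\psi(x)=\theta_0+x$, reads
\[
-\lambda_me=J(x_m-w_m)+o_p(\|x_m\|+\|w_m\|).
\]
Multiplying by $x_m^T$ annihilates the left side and gives $\|x_m\|_J\le(1+o_p(1))\|w_m\|_J$. Multiplying instead by $\sqrt m\,e^TJ^{-1}$ then gives
\[
\sqrt m\,e^Tw_m=\sqrt m\,\big(e^Tx_m+\lambda_me^TJ^{-1}e\big)+o_p(1).
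\]
The bracket is nonnegative, whereas the left side converges to the nondegenerate centered normal variable $e^TW$. So the system with the printed sign has no consistent sequence of roots.

\section{Conclusion}\label{sec6}

In coordinates that make the active constraints linear, the large sample theory of the restricted estimator follows from one comparison with the projected Newton step. The normal law of \citep{gm} holds at interior points, and for the estimator that treats the active constraints as equalities. At a boundary point, inference for the inequality restricted estimator should use the law of $\Pi W$.

\appendix

\section{Proof of Theorem (a)}

Relations between random quantities are understood to hold with probability tending to one. We write $o_p(R_m)$ for a vector of norm at most $\varepsilon_mR_m$, where $\varepsilon_m\pto0$. We use the standard facts that projection onto a closed convex cone is positively homogeneous and $1$-Lipschitz in $\|\cdot\|_J$, so that $\|\Pi w\|_J\le\|w\|_J$, and that
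\begin{equation}\label{eq:proj}
(x-\Pi w)^TJ(w-\Pi w)\le0\qquad(x\in C).
\end{equation}

\medskip\noindent\textbf{Coordinates.} Let $B=H_s(H_s^TH_s)^{-1}$, so that $H_s^TB=I$, and define
\[
\phi(\theta)=\theta-\theta_0+B\big\{h^{(s)}(\theta)-H_s^T(\theta-\theta_0)\big\}.
\]
Then $\phi(\theta_0)=0$, $D\phi(\theta_0)=I$ and $H_s^T\phi=h^{(s)}$. By the inverse function theorem, $\phi$ has a continuously differentiable local inverse $\psi$, with $\psi(0)=\theta_0$ and $D\psi(0)=I$. Restrict $\psi$ to a ball about $0$ whose image lies in $\omega$ and satisfies $h_j>0$ for all $j>s$. On this ball,
\[
h^{(s)}(\psi(x))=H_s^Tx,\qquad\text{and hence}\qquad D\psi(x)^TH_s(\psi(x))=H_s .
\]
Thus $\psi(x)$ is feasible exactly when $x\in C$. Put $F_m=g_m\circ\psi$. The multipliers with $j>s$ must vanish, so multiplying the first equation of \eqref{eq:kkt} by the invertible matrix $D\psi(x)^T$ shows that $\psi(x)$ solves \eqref{eq:kkt}--\eqref{eq:sign} exactly when, for some $\lambda\in\R^s$,
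\begin{equation}\label{eq:flat}
\nabla F_m(x)=H_s\lambda,\qquad x\in C,\qquad \lambda^TH_s^Tx=0,\qquad \lambda\ge0 .
\end{equation}

\medskip\noindent\textbf{Expansion.} By (R1)--(R3),
\begin{align*}
\frac{\nabla V_\theta(N)}{1+\gamma}&=\sum_n uf^{1+\gamma}-(uf^\gamma)(N),\\
\frac{\nabla^2V_\theta(N)}{1+\gamma}&=\sum_n\{\nabla u+(1+\gamma)uu^T\}f^{1+\gamma}-\big(\{\nabla u+\gamma uu^T\}f^\gamma\big)(N).
\end{align*}
At $\theta_0$, the first has mean $0$ and covariance $K$, and the second has mean $J$. The central limit theorem and the law of large numbers give $\sqrt m\,w_m\dto W$ and $\nabla^2g_m(\theta_0)\pto J$. By (R5), the third derivatives of $g_m$ are bounded on $\omega$ by $m^{-1}\sum_iM(N_i)=O_p(1)$. For any $d_m\pto0$, Taylor's formula therefore gives
\[
\nabla g_m(\theta_0+d_m)=J(d_m-w_m)+o_p(\|d_m\|).
\]
Given any $x_m\pto0$, take $d_m=\psi(x_m)-\theta_0=x_m+o_p(\|x_m\|)$ and multiply by $D\psi(x_m)^T=I+o_p(1)$ to obtain
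\begin{equation}\label{eq:exp}
\nabla F_m(x_m)=J(x_m-w_m)+o_p(\|x_m\|+\|w_m\|).
\end{equation}

\medskip\noindent\textbf{Comparison.} Let $y_m=\Pi w_m$, which is $O_p(m^{-1/2})$.

\begin{lemma}
If $x_m\in C$, $x_m\pto0$ and $(y_m-x_m)^T\nabla F_m(x_m)\ge0$, then $x_m=y_m+o_p(m^{-1/2})$.
\end{lemma}

\begin{proof}
By \eqref{eq:proj} and then by the hypothesis,
\[
\|x_m-y_m\|_J^2\le(x_m-y_m)^TJ(x_m-w_m)\le(x_m-y_m)^T\big\{J(x_m-w_m)-\nabla F_m(x_m)\big\}.
\]
By \eqref{eq:exp} and the Cauchy--Schwarz inequality, there is $\varepsilon_m\pto0$ with
\[
\|x_m-y_m\|_J\le\varepsilon_m\big(\|x_m\|_J+\|w_m\|_J\big)\le\varepsilon_m\big(\|x_m-y_m\|_J+2\|w_m\|_J\big).
\]
When $\varepsilon_m\le1/2$, this gives $\|x_m-y_m\|_J\le4\varepsilon_m\|w_m\|_J=o_p(m^{-1/2})$.
\end{proof}

\noindent\textbf{Existence.} For large $m$, let $x_m$ minimize $F_m$ over the compact convex set $C\cap\{\|x\|\le m^{-1/4}\}$. This set contains $y_m$, so the derivative of $F_m$ at $x_m$ in the direction $y_m-x_m$ is nonnegative. The Lemma gives $x_m=O_p(m^{-1/2})$. Hence $\|x_m\|<m^{-1/4}$, and $\psi(x_m)$ is a consistent sequence of local minimizers of the restricted problem.

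It remains to check that any local minimizer $x$ of $F_m$ on $C$ satisfies \eqref{eq:flat}. We may move from $x$ along every vector of $\ker H_s^T$, so $\nabla F_m(x)$ is orthogonal to this kernel and equals $H_s\lambda$ for some $\lambda$. We may also move along the $j$th column $B_j$ of $B$, so $\lambda_j=B_j^T\nabla F_m(x)\ge0$. If $(H_s^Tx)_j>0$, we may move along $-B_j$ as well, so $\lambda_j=0$. This proves (a). \qed

\section{Proof of Theorem (b)}

Let $\est$ be any consistent sequence of roots, and put $x_m=\phi(\est)\pto0$. By \eqref{eq:flat}, $x_m\in C$ and
\[
(y_m-x_m)^T\nabla F_m(x_m)=\lambda^TH_s^Ty_m\ge0 .
\]
The Lemma gives $x_m=y_m+o_p(m^{-1/2})$. Since $\est-\theta_0=x_m+o_p(\|x_m\|)$, and $\Pi$ is positively homogeneous and continuous,
\[
\sqrt m\,(\est-\theta_0)=\Pi(\sqrt m\,w_m)+o_p(1)\dto\Pi W .
\]
If $s=0$, then $\Pi W=W\sim N(0,\Sigma_\gamma)$. If $s\ge1$ and $K$ is nonsingular, then $W$ has a positive density, and $\Pi$ is the identity on the nonempty interior of $C$. The first coordinate of $H_s^T\Pi W$ is therefore nonconstant. It is also nonnegative, so it is not normal. \qed

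\section{Proof of Theorem (c)}

In the coordinates $x$, the equality system says that $x\in C_0:=\ker H_s^T$ and that $\nabla F_m(x)$ is orthogonal to $C_0$. The Lemma and the construction of a local minimizer used only that $C$ is a closed convex cone, so they apply to $C_0$ and its projection $\Pi_0$. A local minimizer on $C_0$ has gradient orthogonal to $C_0$, which gives existence. Every consistent sequence of roots satisfies the hypothesis of the Lemma with equality, so the limit is $\Pi_0W$, as in Appendix B. Finally,
\[
\Pi_0w=w+J^{-1}H_sP^{-1}H_s^Tw=-LJw,
\]
because the middle expression lies in $C_0$ and differs from $w$ by a vector $J$-orthogonal to $C_0$. Since $JW\sim N(0,K)$ and $L$ is symmetric, $\Pi_0W\sim N(0,L^TKL)$. \qed

\end{document}
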